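# Algorithms and Lower Bounds for Hypothesis Testing in Few Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner must identify one of $M$ known hypotheses by performing noisy experiments. We ask how many more experiments it needs if it must work in $r$ rounds, compared with the best fully adaptive learner *for the same instance*. For two hypotheses the overhead is known to be constant. For $M$ hypotheses, comparing all pairs gives overhead $O(M^2\log M)$ in one round, and nearly tight trade-offs were known for noiseless experiments.

We show that the largest possible overhead is $\Theta(M^{1/r})$ for every fixed $r$, and $\Theta(\log M)$ for every $r$ between $\ln M$ and $M^{1/3}$. In particular, adaptivity never saves more than a factor $O(M)$, and this order is attained under one-bit communication and under local privacy. The upper bounds come from a black-box reduction that applies to any task. Every adaptive protocol over $M$ hypotheses can be simulated to constant total variation error in $r$ rounds, with $O(rM^{1/r})$ times as many experiments.

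## 1 Introduction

Many learning problems have the following form. One of $M$ known hypotheses is true. The learner repeatedly chooses an *experiment* and sees a random outcome whose law depends on the experiment and on the truth. The experiment may be a diagnostic test, a label query, a policy run for one episode, or a private channel applied to a user's sample.

The best learners are usually adaptive: they choose each experiment after seeing all earlier outcomes. When outcomes are slow to arrive, one would prefer to submit experiments in a few large batches. We study the cost of this restriction. The *adaptivity gap* $G_r(M)$ is the largest ratio, over instances with at most $M$ hypotheses, between the number of experiments needed in $r$ rounds and the number needed with full adaptivity. We assume nothing about the set of experiments or the form of the noise.

**Related Work.** The model goes back to Chernoff [4]. For two hypotheses, adaptivity does not improve error exponents [10]. Pensia, Jog and Loh [18] asked whether it improves sample complexity under information constraints. Kazemi, Pensia and Jog [13] showed that, again for two hypotheses, it saves at most a constant factor. With more hypotheses adaptivity does help, and the gain has been studied as the error probability tends to zero [14, 16].

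The only general finite-sample bounds on the gap that we know of come from tournaments of pairwise tests, as in [17, Section 5]. They give $O(M^2\log M)$ for one round, and they stay at least linear in $M$ for any number of rounds. For local privacy with a small privacy parameter, the non-interactive tester of Gopi et al. [9] implies a gap of $M\operatorname{polylog}M$ at most, and masked parity [12] gives a polynomial separation. The round–sample trade-offs of [9, 19] concern the worst case over instances, whereas we compare protocols on each instance.

The closest work is that of Ghuge, Gupta and Nagarajan [8], which follows Agarwal, Assadi and Khanna [2]. For optimal decision trees, where the hypothesis determines every outcome, they show that the gap in expected cost is $M^{1/r}$ up to factors polynomial in $r$ and $\log M$. Their bounds depend on the number of possible joint outcomes of all tests. With noise, this number is not bounded in terms of $M$.

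Our algorithm combines known ingredients. Azimi, Fern and Fern [3] proposed choosing a batch by simulating a sequential policy on draws from the posterior, in the spirit of Thompson sampling [20]. Weighting by the square root of the likelihood comes from Bayesian density estimation [21, 22]. We also use the chain rule for Hellinger distance [7, 11], a standard tool for interactive lower bounds [6].

**Our Results and Techniques.** Section 2 defines the model and states our bounds on $G_r(M)$ as Theorem 1. In Section 3, we prove a decoupled Hellinger chain rule, in which the experiments are generated under one random hypothesis and used to test an independent one. In Section 4, we use it to convert any adaptive protocol into an $r$-round protocol with overhead $O(rM^{1/r})$.

Section 5 contains the lower bounds. In Section 5.1, a pointer-chasing instance shows that $M^{1/r}$ is the right order for fixed $r$. In Section 5.2, we construct a noisy instance on which even $M^{1/3}$ rounds leave an overhead of $\Omega(\log M)$. In Section 5.3, we show that the one-round bound is tight for one-bit and locally private channels. When $r$ is unbounded but $o(\log M)$, our bounds differ by a factor $O(r^2)$, which we do not remove.

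## 2 Model and Preliminaries

### 2.1 Experiments and Protocols

An *instance* consists of hypotheses $[M]=\{1,\dots,M\}$ with $M\ge2$, a set of experiments, and known distributions $p_1^a,\dots,p_M^a$ on a finite outcome set for each experiment $a$. If $i$ is true, each performance of $a$ returns a fresh draw from $p_i^a$. Testing distributions $p_1,\dots,p_M$ under an information constraint is the special case in which the experiments are the permitted channels $T$, and $p_i^T$ is the output law of $T$ on a sample from $p_i$.

A *protocol* draws a random seed from a finite set and then acts deterministically. An *adaptive* protocol chooses each experiment from the seed and all earlier outcomes. An *$r$-round* protocol submits $r$ lists of experiments, each chosen from the seed and the outcomes of earlier lists. Lists may contain repetitions and may vary in length.

The *cost* of a protocol is the maximum number of experiments it performs over all seeds and outcome sequences. Its *transcript* records the seed, the experiments and the outcomes. Its output is a function of the transcript.

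### 2.2 The Adaptivity Gap

A protocol *identifies* the hypothesis if, for every $i$, it outputs $i$ with probability at least $3/4$ when $i$ is true. Let $n_r$ and $n_\infty$ be the least costs of identification by $r$-round and adaptive protocols. Define
$$
G_r(M)=\sup\frac{n_r}{n_\infty},
$$
where the supremum is over instances with at most $M$ hypotheses and $n_\infty<\infty$. This quantity is non-increasing in $r$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that for all $M\ge2$ and $r\ge1$,*
$$
\frac{c\,M^{1/r}}{r}\le G_r(M)\le C\,rM^{1/r},
$$
*and $G_r(M)\ge c\ln M$ whenever $r\le M^{1/3}$. Hence $G_r(M)=\Theta(M^{1/r})$ for every fixed $r$, and $G_r(M)=\Theta(\log M)$ for $\ln M\le r\le M^{1/3}$.*

The upper bound is Corollary 2, and the lower bounds are Theorems 3 and 4.

### 2.3 Hellinger Distance

We write $H(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$ for the squared Hellinger distance, and set $h_a(i,j)=H(p_i^a,p_j^a)$. For a given protocol, $P_i$ is the law of the transcript under hypothesis $i$, and $\mathbb E_i$ is the corresponding expectation. The experiments performed are $a_1,a_2,\dots$.

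The following chain rule is known up to the value of the constant [7, 11].

**Lemma 1.** *For every adaptive protocol of finite cost and all $i,j$,*
$$
H(P_i,P_j)\le5\,\mathbb E_i\sum_t h_{a_t}(i,j).
$$

*Proof.* See Appendix B.1. ∎

## 3 A Decoupled Chain Rule

Throughout Sections 3 and 4, fix an adaptive protocol $\Pi$ that performs exactly $n$ experiments, padding it if necessary. For a hypothesis $k$ and a distribution $\nu$ on hypotheses, define
$$
d_k(i,j)=\mathbb E_k\sum_{t=1}^n h_{a_t}(i,j),\qquad d_\nu(i,j)=\sum_k\nu(k)\,d_k(i,j).
$$
Thus $d_k(i,j)$ measures how well $i$ and $j$ are separated by the experiments that $\Pi$ chooses when $k$ is true.

Lemma 1 says that the experiments chosen under $i$ separate $i$ from every hypothesis with a different transcript law. We cannot use this directly, because we do not know $i$. The next lemma says that, to separate $i$ from a typical member of a set, it is enough to use the experiments chosen under an *independent* member of that set. The proof stops $\Pi$ at a time that depends on the whole set.

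**Lemma 2.** *For all hypotheses $i,j,k$ and every distribution $\nu$ on hypotheses:*

1. $\displaystyle\sum_{j}\nu(j)H(P_i,P_j)\le280\sum_j\nu(j)\,d_\nu(i,j)$.
2. $H(P_i,P_j)\le140\,d_k(i,j)+7H(P_i,P_k)$.

*Proof.* Fix $i$ and $\nu$, and let $\eta=1/40$. Define
$$
\bar h_a=\sum_j\nu(j)h_a(i,j),\qquad S=\sum_{t=1}^n\bar h_{a_t},\qquad X=\min\{S,\eta\},\qquad E=\{S>\eta\}.
$$
Let $\Pi'$ follow $\Pi$, but halt instead of performing an experiment that would take the running sum of $\bar h_{a_t}$ above $\eta$. Let $P'_j$ be its transcript laws, and put $H'_j=H(P'_i,P'_j)$. Both $X$ and $E$ are determined by the transcript of $\Pi'$, and outside $E$ the two transcripts coincide.

The sum of $\bar h_a$ over the experiments performed by $\Pi'$ is at most $X$. Applying Lemma 1 to $\Pi'$ and averaging over $j$ gives
$$
\sum_j\nu(j)H'_j\le5\,\mathbb E_iX.\tag{1}
$$

We next return from $\Pi'$ to $\Pi$. By Cauchy–Schwarz,
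$$
H(P_i,P_j)\le1-\sum_{\tau\notin E}\sqrt{P'_i(\tau)P'_j(\tau)}\le H'_j+\sqrt{P_i(E)P_j(E)}.
$$
Fact 2 in Appendix A gives $\sqrt{P_j(E)}\le\sqrt{P_i(E)}+\sqrt{2H'_j}$. Hence $H(P_i,P_j)\le2H'_j+\frac32P_i(E)$. Since $P_i(E)\le40\,\mathbb E_iX$, inequality (1) yields
$$
\sum_j\nu(j)H(P_i,P_j)\le70\,\mathbb E_iX.\tag{2}
$$

For the first claim, apply Fact 2 to the stopped transcripts. This gives $\mathbb E_iX\le2\,\mathbb E_kX+\frac1{10}H'_k$ for every $k$. Averaging over $k\sim\nu$ and using (1),
$$
\mathbb E_iX\le2\sum_k\nu(k)\,\mathbb E_kS+\tfrac12\mathbb E_iX.
$$
Therefore $\mathbb E_iX\le4\sum_k\nu(k)\mathbb E_kS=4\sum_j\nu(j)d_\nu(i,j)$, and (2) proves the claim.

For the second claim, let $\nu$ be the point mass at $j$. Fact 2 applied to the full transcripts gives $\mathbb E_iX\le2d_k(i,j)+\frac1{10}H(P_i,P_k)$. Substitute this into (2). ∎

## 4 Learning in Few Rounds

### 4.1 An Algorithm Based on Simulated Runs

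Since the hypotheses are known, we can simulate $\Pi$ under any of them without performing a real experiment. Algorithm 1 fills each batch with experiments taken from such simulations. It needs only black-box access to $\Pi$ and the ability to sample from and evaluate the distributions $p_j^a$.

---

**Algorithm 1: Batches from Simulated Runs**

**Input:** protocol $\Pi$, number of rounds $r$, batch size $m$.

1. Set $w_0(j)=1$ for all $j\in[M]$.
2. For $t=1,\dots,r$:
   - Let $\mu_t(j)=w_{t-1}(j)/\sum_k w_{t-1}(k)$.
   - Independently for $\ell=1,\dots,m$, draw $k\sim\mu_t$, simulate $\Pi$ under $k$, and let $a^{(\ell)}$ be the experiment at a uniformly random one of its $n$ steps.
   - Perform $a^{(1)},\dots,a^{(m)}$ as one batch, and observe $y^{(1)},\dots,y^{(m)}$.
   - Set $w_t(j)=w_{t-1}(j)\prod_{\ell}\sqrt{p_j^{a^{(\ell)}}(y^{(\ell)})}$ for all $j$.

**Output:** a maximizer $\hat\imath$ of $w_r$.

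---

Fix the true hypothesis $i$ and an accuracy $\alpha\in(0,1)$. Define the near and far sets
$$
B=\{j:H(P_i,P_j)\le\alpha/14\},\qquad F=\{j:H(P_i,P_j)>\alpha\}.
$$
A round makes progress in one of two ways. If $B$ holds little weight, the total weight outside $B$ shrinks. If $B$ holds much of the weight, many simulations resemble the true run, and the weight of every far hypothesis shrinks exponentially.

**Lemma 3.** *Let $K\ge1$ and $\lambda\ge8000K/\alpha$, and let $\mu$ be any distribution on hypotheses.*

1. *If $\mu(B)<1/2$, then $\displaystyle\sum_{j\notin B}\mu(j)e^{-\lambda d_\mu(i,j)}\le\frac1K\sum_{j\notin B}\mu(j)$.*
2. *If $\mu(B)\ge1/2$, then $e^{-\lambda d_\mu(i,j)}\le e^{-K}$ for every $j\in F$.*

*Proof.* For $x\ge0$, let $A_x=\{j\notin B:d_\mu(i,j)\le x\}$. If $\mu(A_x)>0$, let $\nu=\mu(\cdot\mid A_x)$. Then $d_\mu\ge\mu(A_x)d_\nu$, so the first part of Lemma 2 gives
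$$
x\ge\sum_j\nu(j)d_\mu(i,j)\ge\frac{\mu(A_x)}{280}\sum_j\nu(j)H(P_i,P_j)\ge\frac{\alpha\,\mu(A_x)}{3920}.
$$
Thus $\mu(A_x)\le3920x/\alpha$ for all $x\ge0$, and
$$
\sum_{j\notin B}\mu(j)e^{-\lambda d_\mu(i,j)}=\int_0^\infty\lambda e^{-\lambda x}\mu(A_x)\,dx\le\frac{3920}{\alpha\lambda}\le\frac1{2K}.
$$
This proves the first claim.

For $k\in B$ and $j\in F$, the second part of Lemma 2 gives $d_k(i,j)\ge\alpha/280$. If $\mu(B)\ge1/2$, then $\lambda d_\mu(i,j)\ge\lambda\alpha/560\ge K$. ∎

**Theorem 2.** *Let $\alpha,\delta\in(0,1)$ and $r\ge1$. Set $K=e\,(2M/\delta)^{1/r}$ and $m=\lceil8000Kn/\alpha\rceil$. Under every hypothesis $i$, the output of Algorithm 1 satisfies $H(P_i,P_{\hat\imath})\le\alpha$ with probability at least $1-\delta$. The algorithm uses $r$ rounds and has cost*
$$
O\!\left(\frac{r\,(M/\delta)^{1/r}\,n}{\alpha}\right).
$$

*Proof.* The cost is $rm$. For the error bound, let $R_t(j)=w_t(j)/w_t(i)$. This is well defined because $w_t(i)>0$ almost surely.

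Performing experiment $a$ multiplies this ratio by a factor with mean $1-h_a(i,j)$. Given the earlier rounds, the $m$ experiment–outcome pairs of round $t$ are independent, and each has $\mathbb E\,h_a(i,j)=d_{\mu_t}(i,j)/n$. With $\lambda=m/n$, we get
$$
\mathbb E[R_t(j)\mid\text{earlier rounds}]=R_{t-1}(j)\Big(1-\frac{d_{\mu_t}(i,j)}n\Big)^m\le R_{t-1}(j)\,e^{-\lambda d_{\mu_t}(i,j)}.\tag{3}
$$

Let $U_t=\sum_{j\notin B}R_t(j)$ and $V_t=\sum_{j\in F}R_t(j)$. Let $g_t$ count the rounds $s\le t$ with $\mu_s(B)\ge1/2$. Note that $g_t$ is determined before round $t$, and that $\mu_t$ is proportional to $R_{t-1}$.

By (3), neither $U_t$ nor $V_t$ increases in conditional expectation. By Lemma 3, the conditional expectation of $U_t$ is at most $U_{t-1}/K$ when $\mu_t(B)<1/2$. Otherwise, that of $V_t$ is at most $e^{-K}V_{t-1}$. Hence
$$
W_t=K^{t-g_t}U_t+e^{Kg_t}V_t
$$
is a nonnegative supermartingale with $W_0\le2M$.

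Suppose that $\hat\imath\in F$. Since $R_r(\hat\imath)\ge1$, we have $U_r\ge V_r\ge1$. Writing $g=g_r$, it follows that
$$
W_r\ge\max\{K^{r-g},e^{Kg}\}.
$$
This maximum is at least $2M/\delta$. Indeed, if $e^{Kg}<2M/\delta\le K^r$, then $g\ln K\le r(\ln K)^2/K\le r$, and so $K^{r-g}\ge(K/e)^r=2M/\delta$. Markov's inequality now gives $\Pr[\hat\imath\in F]\le\delta$. ∎

### 4.2 Guarantees for Simulation and Identification

Theorem 2 does not depend on what $\Pi$ is trying to do, so it transfers any guarantee of $\Pi$ to a protocol with few rounds.

**Corollary 1.** *For every adaptive protocol $\Pi$ of cost $n$, every $r\ge1$ and every $\varepsilon\in(0,1)$, there is an $r$-round protocol of cost $O(r(M/\varepsilon)^{1/r}n/\varepsilon^2)$ whose output law is within total variation distance $\varepsilon$ of that of $\Pi$, under every hypothesis.*

*Proof.* Run Algorithm 1 with $\alpha=\varepsilon^2/8$ and $\delta=\varepsilon/2$. Then simulate $\Pi$ under $\hat\imath$ and return its output. By Fact 1, the law of the simulated transcript is within $\delta+\sqrt{2\alpha}=\varepsilon$ of $P_i$. ∎

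For example, suppose a learner finds a near-optimal policy in $n$ episodes for a class of $M$ finite episodic environments. Then $\lceil\ln M\rceil$ batches and $O(n\log M)$ episodes suffice to find an equally good policy, with failure probability larger by at most $0.01$.

**Corollary 2.** *Every instance satisfies $n_r=O(rM^{1/r}n_\infty)$.*

*Proof.* If $\Pi$ identifies the hypothesis, then $\mathrm{TV}(P_i,P_j)\ge1/2$ for $i\ne j$. Thus $H(P_i,P_j)\ge1/8$ by Fact 1. Apply Theorem 2 with $\alpha=1/10$ and $\delta=1/4$. ∎

**Remark 1.** Running $O(\log(1/\delta))$ copies in parallel and taking a majority reduces the identification error to $\delta$. At zero error, however, the one-round gap can be quadratic.

To see this, let one experiment return the unordered pair formed by the truth and a uniformly random other hypothesis. For each pair $\{j,k\}$, let another experiment return the truth if it lies in the pair, and a uniformly random member of the pair otherwise. Two adaptive experiments find the truth with certainty. A single batch that omits the experiment for $\{j,k\}$ has an outcome that is possible under both $j$ and $k$. It therefore needs $\binom M2$ experiments to avoid all error.

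## 5 Separations Between Few Rounds and Full Adaptivity

In each lower bound we draw the true hypothesis uniformly. If a protocol identifies the hypothesis, then some value of its seed gives average error at most $1/4$. It therefore suffices to consider deterministic protocols.

### 5.1 A Constant Number of Rounds

Our first instance is a version of pointer chasing [15]. Related instances appear in [2, 8].

**Theorem 3.** *For all $M\ge2$ and $r\ge1$, we have $G_r(M)\ge\dfrac{M^{1/r}}{16(r+1)}$.*

*Proof.* Let $b=\lfloor(M/2)^{1/r}\rfloor\ge M^{1/r}/4$. The hypotheses are the strings $x\in[b]^r\times\{0,1\}$. There is an experiment for each $u\in[b]^s$ with $0\le s\le r$. It returns $x_{s+1}$ if $u$ is a prefix of $x$, and $\bot$ otherwise. Reading one symbol at a time shows that $n_\infty\le r+1$.

Take a deterministic $r$-round protocol of cost $N$. Define its *censored run* by answering $\bot$ to every experiment of length at least $t$ in round $t$, and answering the others correctly. In this run, the list of round $t$ depends only on $x_1,\dots,x_{t-1}$. Given these symbols, each censored experiment in that list is a prefix of $x$ with probability at most $1/b$.

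The true and censored runs therefore differ with probability at most $N/b$. The censored run is independent of $x_{r+1}$, so the protocol succeeds with probability at most $1/2+N/b$. Hence $n_r\ge b/4$. ∎

### 5.2 Polynomially Many Rounds

Theorem 3 gives nothing once $r\ge\ln M$, while Corollary 2 leaves an overhead of $O(\log M)$. We show that this overhead is necessary even with far more rounds.

**Theorem 4.** *For all sufficiently large $M$ and all $r\le M^{1/3}$, we have $G_r(M)\ge(\ln M)/600$.*

By monotonicity we may take $r=\lfloor M^{1/3}\rfloor$. Set
$$
q=\lceil r\ln M\rceil,\qquad N=\Big\lfloor\frac{q\ln M}{200}\Big\rfloor,\qquad L=20N^2.
$$

**The tree.** We use a rooted tree whose leaves have depth $q-r$. An internal node of depth $t$ has $L(q-t)$ children, grouped into $L$ *cells* of $q-t$ children each. Every cell thus has at least $r+1$ members.

A *marking* $\omega$ selects one member $\omega(z)$ of every cell $z$. A node is *open* under $\omega$ if the path from the root to that node contains no marked node. Under a uniformly random marking, a node of depth $t$ is open with probability
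$$
\prod_{s<t}\Big(1-\frac1{q-s}\Big)=\frac{q-t}q.\tag{4}
$$

**The instance.** Hypothesis $i$ has a marking $\omega_i$, to be chosen below. There is one experiment for each node $v$. Under hypothesis $i$, with openness defined by $\omega_i$, it behaves as follows.

- An open internal node returns a uniformly random open child.
- Any other internal node returns a uniformly random child.
- An open leaf returns $i$ with probability $1/q$, and $\bot$ otherwise.
- Any other leaf returns $\bot$.

An adaptive protocol follows the returned children from the root to an open leaf, and then queries that leaf $2q$ times. It fails with probability at most $e^{-2}<1/4$. So $n_\infty\le3q$ for any choice of markings.

The idea of the lower bound is that an $r$-round protocol can obtain only $r$ steps of any path from the experiments, and must guess the rest. A node of depth $t$ that it queries is then open with probability $O((q-t)/q)$. If open, that node yields about $1/(q-t)$ nats. Each experiment is thus worth $O(1/q)$ nats at any depth, while identification requires $\Omega(\log M)$ nats.

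To make this precise, define the *null environment*, in which every internal node returns a uniformly random child and every leaf returns $\bot$. A *record* is a sequence $\tau=((v_1,y_1),(v_2,y_2),\dots)$ of at most $N$ experiments and outcomes that is possible in the null environment. When $v_k$ is internal, let $z_k$ be the cell containing $y_k$. We call $\tau$ *fresh* if:

- **(F1)** each $z_k$ differs from every $z_l$ with $l<k$, and does not meet the path from the root to any $v_l$ with $l\le k$;
- **(F2)** every path from the root meets at most $r$ of the cells $z_k$.

**Lemma 4.** *In the null environment, the record of a deterministic $r$-round protocol of cost at most $N$ is fresh with probability at least $9/10$.*

*Proof.* List the experiments in order of rounds. Given all preceding outcomes, $z_k$ is uniform among the $L$ cells below $v_k$. At most $N$ of these cells were returned earlier. At most $N$ of them meet the path to a node queried in the current round or an earlier one. With probability at least $1-2N^2/L=9/10$, every $z_k$ avoids all such cells, and then (F1) holds.

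On this event, suppose that $z_k$ and $z_l$ meet the same path, with $k\ne l$. They are distinct cells, so they lie at different depths. Say $z_k$ is closer to the root. Then $z_k$ meets the path to $v_l$, so experiment $l$ belongs to a strictly later round than experiment $k$. A path therefore meets at most one returned cell per round, which proves (F2). ∎

For a record $\tau$ and a marking $\omega$, let $\Lambda_\tau(\omega)$ be the likelihood ratio of the outcomes in $\tau$, under a hypothesis with marking $\omega$, relative to the null environment. The next lemma says that every fresh record leaves many plausible hypotheses.

**Lemma 5.** *For all sufficiently large $M$, there are markings $\omega_1,\dots,\omega_M$ such that every fresh record $\tau$ satisfies*
$$
\sum_{i=1}^M\min\{\Lambda_\tau(\omega_i),M^{1/4}\}\ge0.4M.
$$

*Proof.* See Appendix B.2. ∎

*Proof of Theorem 4.* Use the markings of Lemma 5. Take a deterministic $r$-round protocol of cost at most $N$, with output $\hat\imath(\tau)$. Let $P_0$ be the law of its record in the null environment. By Lemmas 4 and 5, its average error is at least
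$$
\sum_{\tau\text{ fresh}}P_0(\tau)\,\frac1M\sum_{i\ne\hat\imath(\tau)}\Lambda_\tau(\omega_i)\ge0.9\,\big(0.4-M^{-3/4}\big)>\frac14.
$$
Hence $n_r\ge N+1\ge q(\ln M)/200$, while $n_\infty\le3q$. ∎

### 5.3 The Special Case of One-Bit and Locally Private Channels

The instances above use specially designed sets of experiments. For one round, the largest gap already occurs under two standard information constraints. A channel $T$ is *$\beta$-locally private* if $T(y\mid x)\le e^\beta T(y\mid x')$ for all inputs $x,x'$ and outputs $y$.

**Theorem 5.** *Let the experiments be either all channels with two outputs, or all $\beta$-locally private channels with finitely many outputs, where $0<\beta\le1$. In each case, the supremum of $n_1/n_\infty$ over families of at most $M$ distributions on finite domains is $\Theta(M)$, with absolute constants.*

*Proof.* The upper bound is Corollary 2. The lower bound is proved in Appendix B.3. ∎

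## References

[1] J. Acharya, C. L. Canonne and H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Trans. Inf. Theory*, 2020.

[2] A. Agarwal, S. Assadi and S. Khanna. Stochastic submodular cover with limited adaptivity. *SODA*, 2019.

[3] J. Azimi, A. Fern and X. Z. Fern. Batch Bayesian optimization via simulation matching. *NeurIPS*, 2010.

[4] H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.

[5] P. Cuff. Soft covering with high probability. *ISIT*, 2016.

[6] D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[7] D. J. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*, 2024.

[8] R. Ghuge, A. Gupta and V. Nagarajan. The power of adaptivity for stochastic submodular cover. *ICML*, 2021.

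[9] S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu and H. Zhang. Locally private hypothesis selection. *COLT*, 2020.

[10] M. Hayashi. Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Trans. Inf. Theory*, 2009.

[11] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX–RANDOM*, 2009.

[12] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

[13] H. Kazemi, A. Pensia and V. Jog. The sample complexity of distributed simple binary hypothesis testing under information constraints. *COLT*, 2025. arXiv:2506.13686.

[14] M. Naghshvar and T. Javidi. Sequentiality and adaptivity gains in active hypothesis testing. *IEEE J. Sel. Top. Signal Process.*, 2013.

[15] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

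[16] S. Nitinawarat, G. K. Atia and V. V. Veeravalli. Controlled sensing for multihypothesis testing. *IEEE Trans. Autom. Control*, 2013.

[17] A. Pensia, V. Jog and P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inf. Theory*, 2024. arXiv:2206.02765.

[18] A. Pensia, V. Jog and P.-L. Loh. The sample complexity of simple binary hypothesis testing. *COLT*, 2024.

[19] A. F. Pour, H. Ashtiani and S. Asoodeh. Sample-optimal locally private hypothesis selection and the provable benefits of interactivity. *COLT*, 2024.

[20] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

[21] S. Walker and N. L. Hjort. On Bayesian consistency. *J. R. Stat. Soc. B*, 2001.

[22] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.

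# Appendix

## A Probabilistic Tools

**Fact 1.** *We have $\mathrm{TV}(P,Q)\le\sqrt{2H(P,Q)}$ and $H(\bigotimes_tP_t,\bigotimes_tQ_t)\le\sum_tH(P_t,Q_t)$.*

**Fact 2 (Change of measure).** *If $0\le X\le\eta$, then*
$$
\sqrt{\mathbb E_PX}\le\sqrt{\mathbb E_QX}+\sqrt{2\eta H(P,Q)},\qquad\text{and hence}\qquad\mathbb E_PX\le2\,\mathbb E_QX+4\eta H(P,Q).
$$

*Proof.* Apply the triangle inequality in $\ell_2$ to the vectors $\sqrt{XP}$ and $\sqrt{XQ}$, and use $\|\sqrt P-\sqrt Q\|_2^2=2H(P,Q)$. ∎

**Fact 3 (Chernoff bound).** *If $Y$ is a sum of independent $[0,1]$-valued variables, then $\Pr[Y\le\frac12\mathbb EY]\le e^{-\mathbb EY/8}$.*

## B Omitted Proofs

### B.1 Proof of Lemma 1

Let $f(z)=z$ for $0\le z\le1$, and $f(z)=2-1/z$ for $z\ge1$. Then $f(z)\le z$. We claim that for all $z,u\ge0$,
$$
f(zu)-f(z)-\min\{z,1/z\}(u-1)\ge-2(u-1)^2,\tag{5}
$$
where the minimum is $0$ at $z=0$. There are four cases.

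- If $z\le1$ and $zu\le1$, the left side is $0$.
- If $z\le1<zu$, it is $-(zu-1)^2/(zu)\ge-(u-1)^2$.
- If $z>1$ and $zu\ge1$, it is $-(u-1)^2/(zu)\ge-(u-1)^2$.
- If $z>1>zu$, it is $zu+(2-u)/z-2\ge2\sqrt{1-(u-1)^2}-2\ge-2(u-1)^2$.

Now work under $P_i$, and let $y_t$ be the outcome of $a_t$. Put $u_t=\sqrt{p_j^{a_t}(y_t)/p_i^{a_t}(y_t)}$, with $u_t=1$ after the protocol halts. Let $Z_t=u_1\cdots u_t$ and $Z_0=1$.

Given the past, if experiment $a_t$ is performed, then $u_t-1$ has mean $-h_{a_t}(i,j)$ and second moment at most $2h_{a_t}(i,j)$. By (5), the conditional mean of $f(Z_t)-f(Z_{t-1})$ is at least $-5h_{a_t}(i,j)$. If $n$ is the cost of the protocol, summing over $t\le n$ gives
$$
H(P_i,P_j)=1-\mathbb E_iZ_n\le1-\mathbb E_if(Z_n)\le5\,\mathbb E_i\sum_th_{a_t}(i,j).\qquad∎
$$

### B.2 Proof of Lemma 5

Fix a fresh record $\tau$, and let $\omega$ be a uniformly random marking. For each internal $v_k$, let $q_k=q-\operatorname{depth}(v_k)\ge r+1$ and
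$$
\phi_k(\omega)=\begin{cases}\dfrac{q_k}{q_k-1}\,\mathbf 1\{\omega(z_k)\ne y_k\}&\text{if }v_k\text{ is open},\\[2mm]1&\text{otherwise.}\end{cases}
$$
Then $\Lambda_\tau=\Phi\Psi$, where
$$
\Phi=\prod_{k:\,v_k\text{ internal}}\phi_k,\qquad\Psi=\prod_{k:\,v_k\text{ a leaf}}\Big(1-\frac{\mathbf 1\{v_k\text{ open}\}}q\Big).
$$

**Step 1: $\Phi$ is a probability density.** Averaging $\phi_k$ over $\omega(z_k)$, with all other marks fixed, gives $1$. By (F1), no factor $\phi_l$ with $l<k$ depends on $\omega(z_k)$. Averaging out the factors in decreasing order of $k$ therefore gives $\mathbb E\Phi=1$. Write $\widetilde\Pr$ and $\widetilde{\mathbb E}$ for probability and expectation under the law on markings with density $\Phi$.

**Step 2: the record makes no node much more likely to be open.** Let $v$ have depth $t$. By (F1) and (F2), at most $r$ indices $k$ have $z_k$ meeting the path to $v$. Bound each of the corresponding factors by $1+1/r$. The remaining factors average out in decreasing order as before, because the event that $v$ is open does not involve their cells. By (4),
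$$
\widetilde\Pr[v\text{ open}]\le(1+1/r)^r\,\frac{q-t}q\le e\,\frac{q-t}q.\tag{6}
$$

**Step 3: truncation loses little.** Under $\widetilde\Pr$, almost surely
$$
0\le\ln\Phi\le\sum_{k:\,v_k\text{ internal}}\frac{\mathbf 1\{v_k\text{ open}\}}{q_k-1}.
$$
By (6), each summand has mean at most $eq_k/(q(q_k-1))\le2e/q$. Hence $\widetilde{\mathbb E}\ln\Phi\le2eN/q\le e(\ln M)/100$. Markov's inequality gives
$$
\widetilde\Pr[\Phi>M^{1/4}]\le e/25<0.11.
$$
Leaves have depth $q-r$, so (6) and $q\ge r\ln M$ also give
$$
\widetilde{\mathbb E}[1-\Psi]\le\frac Nq\cdot\frac{er}q\le\frac e{200}<0.02.
$$
Since $0\le\Psi\le1$, we conclude that
$$
\mathbb E\min\{\Lambda_\tau,M^{1/4}\}\ge\widetilde{\mathbb E}\big[\Psi\,\mathbf 1\{\Phi\le M^{1/4}\}\big]\ge0.8.
$$

**Step 4: one choice of markings works for all records.** This step follows the proof of high-probability soft covering [5]. Draw $\omega_1,\dots,\omega_M$ independently and uniformly. Apply Fact 3 to the variables $M^{-1/4}\min\{\Lambda_\tau(\omega_i),M^{1/4}\}$. The inequality of the lemma fails for a fixed fresh $\tau$ with probability at most $\exp(-0.1M^{3/4})$.

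The tree has at most $(qL)^q$ nodes. An entry of a record is specified by a returned child or by a queried leaf. The number of records is therefore at most
$$
\big(2(qL)^q+1\big)^N=\exp\big(O(M^{2/3}\ln^4M)\big).
$$
For sufficiently large $M$, a union bound shows that some choice of markings works for every fresh record. ∎

### B.3 Proof of the Lower Bound in Theorem 5

As in masked parity [12], we hide one bit at a location that must be learned first. The calculation follows the chi-square contraction method [1].

Let $b=\lfloor M/2\rfloor$ and $\gamma\in(0,1/2]$. Put $\kappa=1$ for one-bit channels and $\kappa=\beta^2$ for private channels. Samples are pairs $(w,z)\in[b]\times\{\pm1\}^b$. Hypothesis $(u,s)\in[b]\times\{\pm1\}$ has density
$$
g_u(w)(1+s\gamma z_u),\qquad g_u(w)=\frac b{b+1}\big(1+\mathbf 1\{w=u\}\big)\in[\tfrac12,2],
$$
with respect to the uniform distribution.

An adaptive protocol first estimates the probability of each value of $w$ from indicator bits, using randomized response in the private case. This finds $u$ with error at most $1/8$, at a cost that does not depend on $\gamma$. It then finds $s$ with error at most $1/8$ from $O(1/(\kappa\gamma^2))$ reports of $z_u$. For small enough $\gamma$, we get $n_\infty=O(1/(\kappa\gamma^2))$.

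For the one-round bound, take a permitted channel $T$ and write $T_y(w,z)=T(y\mid w,z)$, discarding outputs that never occur. All moments and inner products below are under the uniform distribution. The functions $\psi_u=g_u(w)z_u$ have mean zero, are pairwise orthogonal, and have squared norm at most $4$.

Under $(u,\pm1)$, output $y$ has probability $m_{u,y}\pm\gamma\langle T_y,\psi_u\rangle$, where $m_{u,y}=\langle T_y,g_u\rangle\ge\frac12\mathbb ET_y$. Using $1-\sqrt{1-x}\le x$ on $[0,1]$ and then Bessel's inequality,
$$
\sum_uh_T\big((u,1),(u,-1)\big)\le\gamma^2\sum_{u,y}\frac{\langle T_y,\psi_u\rangle^2}{m_{u,y}}\le8\gamma^2\sum_y\frac{\operatorname{Var}T_y}{\mathbb ET_y}\le32\kappa\gamma^2.
$$
For one-bit channels, the last step uses $\operatorname{Var}T_y\le\mathbb ET_y(1-\mathbb ET_y)$. For private channels, it uses $|T_y-\mathbb ET_y|\le(e^\beta-1)\mathbb ET_y\le2\beta\,\mathbb ET_y$.

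Now take a deterministic one-round protocol of cost $N$ with average error at most $1/4$. The total variation distance between its transcripts under $(u,1)$ and $(u,-1)$ is at least $1/2$ on average over $u$. By Fact 1 and Jensen's inequality, the average squared Hellinger distance is at least $1/8$. By Fact 1 and the bound above, it is at most $32N\kappa\gamma^2/b$. Hence $n_1\ge b/(256\kappa\gamma^2)$, and $n_1/n_\infty=\Omega(M)$. ∎
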